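# Short Proofs of the Clustering Bound and the Degeneracy Criterion for the Euclidean Bottleneck Steiner Tree Problem in $\mathbb{R}^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Euclidean bottleneck Steiner tree problem (EBSTP), terminals in $\mathbb{R}^d$ are to be joined by a tree with at most $k$ extra vertices whose longest edge is as short as possible. Braun, Fampa, Maculan and Pinto proved that the optimal value is at least half the length of the $k$-th longest edge of a minimum spanning tree of the terminals. We give a direct proof in a few lines: when each Steiner point moves to a nearest terminal, all but at most $k-1$ edges grow by a factor of at most two. We also give a shorter proof of their other theorem, which describes when the continuous relaxation of their flow formulation has value zero. That proof needs no symmetrization and no assumption relating $k$ to the number of terminals. As a consequence, the relaxation has value zero on every instance with $k\ge4$.

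## 1 Introduction

A Steiner tree connects given terminals and may pass through additional vertices, called *Steiner points*. Under the bottleneck objective, the cost of the tree is the length of its longest edge. This is the relevant cost when, for example, the Steiner points are radio relays and all devices have the same range. The EBSTP is to find the least cost $L^\star_{\le k}$ that can be reached with at most $k$ Steiner points.

Several lower bounds on $L^\star_{\le k}$ use the edge lengths $e_1\ge e_2\ge\cdots$ of a minimum spanning tree (MST) of the terminals. In the plane, Wang and Du [2002] showed that placing the $k$ Steiner points on MST edges gives a 2-approximation. One of the $k+1$ longest edges is then left intact, so $L^\star_{\le k}\ge\frac12e_{k+1}$. Bae, Lee and Choi [2010] obtained the planar bound $L^\star_{\le k}\ge e_{4k+1}$. Braun, Fampa, Maculan and Pinto [2026] (henceforth BFMP) proved the *clustering bound* $L^\star_{\le k}\ge\frac12e_k$ in every dimension. They surround $k+1$ clusters of terminals by disjoint neighborhoods and show that a tree violating the bound has a Steiner point in each. The same packing argument appears for planar relay placement in Efrat et al. [2016, Section 2.4].

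BFMP use the clustering bound to strengthen a mixed-integer second-order cone formulation of the EBSTP. Their second theorem shows why this is needed: it characterizes the *degenerate* instances, on which the continuous relaxation has value zero. Its proof rests on a separate proposition, in which a solution is averaged over all $k!$ relabelings of the Steiner points.

This note reproves both theorems.

- We prove the clustering bound [BFMP, Theorem 5.8] by moving each Steiner point to a nearest terminal. One triangle inequality replaces the packing argument (Theorem 3.1).
- We prove the degeneracy criterion [BFMP, Theorem 5.10] by summing the constraints at each terminal. The symmetrization proposition is not needed, and neither is the hypothesis that there are at least $k+1$ terminals (Theorem 4.1).
- We deduce that every instance is degenerate if $k\ge4$, or if $k=3$ and $d\le8$ (Corollary 4.2).

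Section 2 fixes the definitions and recalls a textbook property of the MST. Sections 3 and 4 treat the two theorems independently, and Section 5 concludes.

**Notation.** The symbols below agree with those of BFMP, except that $N$ is our abbreviation.

| Symbol | Description |
|---|---|
| $P$, $S$ | index sets of the $p$ terminals and the $k$ Steiner points |
| $a_i$, $x_j$ | positions of terminal $i$ and Steiner point $j$ |
| $H$, $e_j$ | an MST of the terminals and the length of its $j$-th longest edge |
| $\beta(T)$ | length of the longest edge of a tree $T$ |
| $B$ | smallest axis-parallel box containing the terminals |
| $\Delta_i$ | distance from $a_i$ to a farthest terminal |
| $N$ | $p+k-1$ |

## 2 Problem definition and basic properties

Fix distinct terminals $a_i\in\mathbb{R}^d$, $i\in P:=\{1,\dots,p\}$, with $p\ge2$, and an integer $k\ge1$. A tree is *feasible* if its vertices are the terminals together with at most $k$ other points of $\mathbb{R}^d$. Lengths are measured in the Euclidean norm, and

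$$
L^\star_{\le k}:=\min\{\beta(T): T\text{ is feasible}\}. \tag{EBSTP}
$$

Let $H$ be an MST of the terminals, with edge lengths $e_1\ge\dots\ge e_{p-1}$, and put $e_j:=0$ for $j\ge p$.

No connected graph on the terminals has fewer long edges than $H$. This is the classical optimality property of greedy bases [Gale, 1968], and we include its proof for completeness. Graphs may have loops and parallel edges.

**Lemma 2.1.** *Let $m\ge1$ and $\lambda\ge0$. If a connected graph $G$ on the terminals has fewer than $m$ edges longer than $\lambda$, then $e_m\le\lambda$.*

*Proof.* We may assume $m\le p-1$. Deleting the $m$ longest edges of $H$ leaves $m+1$ components. At least $m$ edges of $G$ join different components, so one of them has length at most $\lambda$. It can be exchanged for a deleted edge on the path of $H$ between its ends. As $H$ is minimum, that deleted edge also has length at most $\lambda$. ∎

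## 3 A global lower bound on the optimal value

### 3.1 The clustering bound

**Theorem 3.1** (BFMP). *For every $k\ge1$,*

$$
L^\star_{\le k}\ \ge\ \tfrac12\,e_k .
$$

*Proof.* Let $T$ be a feasible tree. Move each Steiner point $s$, with its edges, to a nearest terminal $s'$. This turns $T$ into a connected graph on the terminals. Edges between two terminals do not change, and an edge from a terminal $a$ to a Steiner point $s$ at most doubles in length:

$$
\|a-s'\|\ \le\ \|a-s\|+\|s-s'\|\ \le\ 2\,\|a-s\|.
$$

The remaining edges of $T$ form a forest on at most $k$ Steiner points, so there are fewer than $k$ of them. Hence the new graph has fewer than $k$ edges longer than $2\beta(T)$, and Lemma 2.1 gives $e_k\le2\beta(T)$. ∎

As BFMP observe, equality holds for $k+1$ equally spaced terminals on a line, with a Steiner point in the middle of each gap.

**Remark 3.2.** The proof is valid in any metric space, and it bounds more than the longest edge. Let $t_1\ge t_2\ge\cdots$ be the lengths of the edges of $T$ that have a terminal end. After the move, at most $(k-1)+(j-1)$ edges are longer than $2t_j$. Therefore $t_j\ge\frac12e_{k+j-1}$ for every $j$.

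### 3.2 Relation to earlier proofs

Both our proof and that of BFMP use one standard fact about the MST: Lemma 2.1 here, and the minimax path property there. The difference lies in the treatment of the Steiner tree. BFMP determine the separation of the clusters, assume that the bound fails, build open neighborhoods, check that they are disjoint, find an edge leaving each one, and show that its inner end is a Steiner point. We replace these steps by a single operation on $T$. It also explains both constants: the factor 2 comes from the triangle inequality, and the index $k$ from the number of edges in a forest.

The ingredients are familiar. Rounding to a nearest input point at the cost of a factor 2 is folklore in clustering, and Mehlhorn [1988] assigns vertices to nearest terminals for the additive Steiner problem. For the bottleneck objective, Wang and Du [2002] and Abu-Affash [2010] also convert a Steiner tree into a graph on the terminals, by more elaborate constructions. No such construction is needed here, because the edges between Steiner points only have to be counted.

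## 4 The continuous relaxation of the flow formulation

### 4.1 Formulation

Let $S:=\{p+1,\dots,p+k\}$ and $V:=P\cup S$, and fix a root $r\in P$. Let $E^\star$ be any set of edges $[i,j]$, $i<j$, on $V$ that contains every edge with an end in $S$. Both candidate edge sets of BFMP are of this kind. Write $\delta(i)$ for the edges of $E^\star$ at node $i$, and $y(F)$ for the sum of $y$ over an edge set $F$. For $i\in P$, put $x_i:=a_i$ and $\Delta_i:=\max_{t\in P}\|a_i-a_t\|>0$. Define

$$
M_{ij}:=\begin{cases}\|a_i-a_j\|, & i,j\in P,\\ \Delta_i, & i\in P,\ j\in S,\\ \max_{t\in P}\Delta_t, & i,j\in S.\end{cases}
$$

The relaxation $\mathrm R$ of BFMP minimizes $L$ over $(x,y,f,L)$ subject to

$$
\|x_i-x_j\|\le L+M_{ij}(1-y_{ij}),\qquad [i,j]\in E^\star, \tag{1}
$$

$$
y(E^\star)=N, \tag{2}
$$

$$
y(\delta(j))\ge2,\qquad j\in S, \tag{3}
$$

$$
f\text{ has net outflow }N\text{ at }r\text{ and net inflow }1\text{ at every other node}, \tag{4}
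$$

$$
0\le f_{ij},\,f_{ji}\le N y_{ij},\qquad [i,j]\in E^\star, \tag{5}
$$

$$
L\ge0,\qquad 0\le y\le1,\qquad x_j\in B\ \ (j\in S),\qquad (x_{p+1})_1\le\dots\le(x_{p+k})_1. \tag{6}
$$

Its optimal value is denoted by $v_k$.

### 4.2 The degeneracy criterion

For $i\in P$ and $c\in\mathbb{R}^d$, let

$$
u_i(c):=1-\frac{\|a_i-c\|}{\Delta_i},\qquad\qquad
\tau_i:=\begin{cases}1/k,& i=r,\\ 1/(kN),& i\ne r.\end{cases}
$$

Each $u_i$ is concave. In the notation of BFMP, $u_i=1-\rho_i$, and they prove the following statement for $p\ge k+1$.

**Theorem 4.1.** *For all $p\ge2$ and $k\ge1$, we have $v_k=0$ if and only if some $c\in B$ satisfies*

$$
u_i(c)\ge\tau_i\quad(i\in P)\qquad\text{and}\qquad k\sum_{i\in P}u_i(c)+\binom k2\ge N. \tag{7}
$$

*In particular, $v_1>0$.*

*Proof.* When $L=0$, constraint (1) says that $y_{ij}=0$ on terminal–terminal edges and that $y_{ij}\le u_i(x_j)$ on terminal–Steiner edges.

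($\Rightarrow$) By compactness, $\mathrm R$ has a solution with $L=0$. Let $c\in B$ be the centroid of its Steiner points. For every terminal $i$,

$$
k\tau_i\ \le\ y(\delta(i))\ \le\ \sum_{j\in S}u_i(x_j)\ \le\ k\,u_i(c).
$$

The first inequality holds because the capacity $N y(\delta(i))$ must carry $N$ units out of $i$ if $i=r$, and one unit into $i$ otherwise. The second follows from (1), and the third from concavity. Since also $N=y(E^\star)\le\sum_{i\in P}y(\delta(i))+\binom k2$, we obtain (7).

($\Leftarrow$) Put $L:=0$ and place all Steiner points at $c$. Send $N\tau_r=N/k$ units from $r$ to each Steiner point, and $N\tau_i=1/k$ units from each Steiner point to each terminal $i\ne r$. Each Steiner point keeps $(N-p+1)/k=1$ unit, so (4) holds. Define two vectors as follows.

| Edge $[i,j]$ | $y^-_{ij}$ | $y^+_{ij}$ |
|---|---|---|
| terminal–terminal | $0$ | $0$ |
| terminal–Steiner | $\tau_i$ | $u_i(c)$ |
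| Steiner–Steiner (present only if $k\ge2$) | $2/k$ | $1$ |

The Steiner–Steiner entries of $y^-$ add up to $k-1$. By (7), we have $0\le y^-\le y^+\le1$ and

$$
y^-(E^\star)=k+\frac{p-1}{N}\ \le\ N\ \le\ y^+(E^\star).
$$

Hence some $y$ on the segment from $y^-$ to $y^+$ satisfies (2). It satisfies (5) because $y\ge y^-$, and (1) because $y\le y^+$. Constraint (6) is clear. The $k$ values $y(\delta(j))$, $j\in S$, are equal, and their sum counts each Steiner–Steiner edge twice. This sum is therefore at least $N+(k-1)\ge2k$, which gives (3).

Finally, for $k=1$ the second condition in (7) reads $\sum_{i\in P} u_i(c)\ge p$. It forces $c=a_i$ for all $i$, which is impossible for distinct terminals. ∎

**Relation to the earlier proof.** For necessity, BFMP first show that $\mathrm R$ has a symmetric optimal solution [BFMP, Proposition 5.9]. To do so they drop the ordering in (6), check that every constraint family is invariant under relabeling, compute the averages over all relabelings, and restore the ordering. The chain of inequalities above applies to any solution with $L=0$, so these steps disappear. For sufficiency, the flow and the intermediate-value step are theirs. We start the Steiner–Steiner entries at $2/k$ instead of $0$, which removes the hypothesis $p\ge k+1$.

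### 4.3 A consequence for larger budgets

BFMP checked (7) numerically on all 840 instances with $k\ge3$ in their main benchmark, where $d\le4$. The next result explains this observation. It is not used in the proofs above, and its proof is the usual argument for the theorem of Jung [1901], with weights added.

**Corollary 4.2.** *If $k\ge4$, or if $k=3$ and $d\le8$, then $v_k=0$ for every set of terminals.*

*Proof.* Let $c\in\mathbb{R}^d$ minimize $\max_i\|a_i-c\|/\Delta_i$, and let $\rho$ be the minimum. The point $c$ lies in the convex hull of the terminals attaining the maximum, since otherwise a small step toward its projection on that hull would lower the maximum. In particular $c\in B$. By Carathéodory's theorem, $c$ is a convex combination $\sum_{i\in I}\mu_ia_i$ of at most $d+1$ of these terminals.

Put $Q:=\sum_{i\in I}\mu_i\Delta_i^2>0$. With indices in $I$ and pairs ordered,

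$$
\begin{aligned}
2\rho^2Q&=2\sum_i\mu_i\|a_i-c\|^2=\sum_{i\ne j}\mu_i\mu_j\|a_i-a_j\|^2\\
&\le\sum_{i\ne j}(\mu_i\Delta_i)(\mu_j\Delta_j)\ \le\ \frac d{d+1}\Bigl(\sum_i\mu_i\Delta_i\Bigr)^2\ \le\ \frac d{d+1}\,Q .
\end{aligned}
$$

The first inequality uses $\|a_i-a_j\|\le\min\{\Delta_i,\Delta_j\}$. The other two follow from the Cauchy–Schwarz inequality, using $|I|\le d+1$ and $\sum_i\mu_i=1$, respectively.

Thus $\rho^2\le d/(2d+2)$, so $\rho<3/4$ in every dimension and $\rho\le2/3$ for $d\le8$. In both cases of the statement, $u_i(c)\ge1-\rho\ge1/k\ge\tau_i$ for all $i\in P$. Then $k\sum_{i\in P}u_i(c)+\binom k2\ge p+(k-1)=N$, and Theorem 4.1 applies. ∎

## 5 Conclusion

We have given self-contained proofs of both theorems of BFMP in their full generality.

1. The clustering bound follows by moving each Steiner point to a nearest terminal. The same argument works in every metric space and also bounds the shorter edges of the tree.
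2. The degeneracy criterion follows from one chain of inequalities at each terminal and one interpolation. It holds for all $p\ge2$ and $k\ge1$.
3. For $k\ge4$, the relaxation $\mathrm R$ has value zero on every instance.

For $k=3$ some restriction on the dimension is necessary, since BFMP report $v_3>0$ for the regular simplex in $\mathbb{R}^{19}$. We have not determined the smallest dimension in which $v_3$ can be positive.
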